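# QUADRATIC ASSIGNMENT ON A RECTILINEAR GRID IN $(n!)^{1/4+o(1)}$ STEPS

Claude

*Autonomous unpublished manuscript*

The Koopmans-Beckmann problem with arbitrary flows is solved exactly in $(n!)^{1/4}2^{O(n)}$ steps when the $n$ locations form a plane grid and distance is rectilinear. The method gives an explicit exponent for the equal-sided grid of each fixed dimension, and the exponent $1/2$ for the binary cube and for arbitrary points of the rectilinear plane. For equal-sided grids and the binary cube, the exponents are shown to be optimal among $(\min,+)$ circuits that solve the multicommodity problem with linear costs. Under the exponential time hypothesis, no algorithm achieves $(n!)^{o(1)}$, even for one commodity on a uniform square grid with no linear costs.

## 1. Introduction

The *rectilinear quadratic assignment problem* is the following. There are $n$ plants and $n$ locations, the locations being points of $d$-dimensional space. Given real flows $t_{uv}$ and linear costs $\ell_{uz}$, find a one-to-one assignment $\pi$ of plants to locations that will

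$$\text{(1)}\qquad \text{minimize}\quad \sum_{uv} t_{uv}\,\|\pi(u)-\pi(v)\|_1+\sum_u \ell_{u\pi(u)} .$$

This case of the problem of Koopmans and Beckmann [10] includes the rectilinear version of Steinberg's backboard problem [14] and the layout problems of Nugent, Vollmann and Ruml [13]. Placement for short wire length is also among the applications named by Lawler [11].

The locations form a *grid* if they are a Cartesian product of sets of coordinates, not necessarily evenly spaced. The following bounds will be proved. They hold for any flows and linear costs, and also for several commodities.

| Locations | Steps |
|---|---|
| $a\times b$ grid, $a\le b$ | $a^{n/2}\,2^{O(n)}\le (n!)^{1/4}\,2^{O(n)}$ |
| $a\times\cdots\times a$ grid, $d$ fixed | $(n!)^{\gamma_d}\,2^{O(n)}$ |
| Binary cube, $n=2^d$ | $(n!)^{1/2}\,2^{O(n)}$ |
| Any $n$ points, $d\ge2$ fixed | $(n!)^{1-2^{1-d}}(\log n)^{O(n)}$ |

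Here

$$\text{(2)}\qquad \gamma_d=\frac12-2^{-d}\binom{d-1}{\lfloor (d-1)/2\rfloor},$$

so that $\gamma_1=0$, $\gamma_2=\gamma_3=1/4$ and $\gamma_4=\gamma_5=5/16$. The factors $2^{O(n)}$ and $(\log n)^{O(n)}$ are both $(n!)^{o(1)}$. When $d$ is fixed, implied constants may depend on it. Logarithms are to base 2 unless marked.

Section 2 rewrites (1) in terms of cuts and reviews earlier methods. Sections 3 to 5 convert it to a shortest-path problem and derive the table. Section 6 shows that the second and third exponents are optimal for pure dynamic programming on the multicommodity problem. Section 7 gives a conditional bound for all methods, and Section 8 treats wires with more than two terminals.

## 2. The Cut Formulation

A *gap* of axis $k$ is an interval between two consecutive distinct values taken by the $k$th coordinates of the locations. For a gap $g$, let $S_g(\pi)$ be the set of plants whose $k$th coordinate lies below $g$. The *cut problem* is to

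$$\text{(3)}\qquad \text{minimize}\quad \sum_g c_g\bigl(S_g(\pi)\bigr)+\sum_u \ell_{u\pi(u)},$$

where each $c_g$ is an arbitrary real function of sets of plants.

The distance between two locations is the total width of the gaps that separate them. Hence (1) is the case

$$c_g(S)=w_g\sum_{u\in S,\;v\notin S}(t_{uv}+t_{vu}),$$

with $w_g$ the width of $g$. Lawler's multicommodity problem [11] gives a sum of such expressions, even if each commodity has its own widths.

A *step* will mean an addition, a comparison, an evaluation of some $c_g$, or a bookkeeping operation. For integer flows, widths and linear costs, a step takes time polynomial in the length of the data.

When the locations lie on a line, dynamic programming over subsets solves the problem in $2^{O(n)}$ steps [9]. In the plane, the methods in use descend from the branching schemes of Gilmore [4] and Lawler; see [1, 6]. No worst-case exponent below 1 appears to be known for them. The matrix multiplication method of Williams [16] can be applied when the data are small integers, and gives the exponent $\omega/3\ge 2/3$. Separator methods [2] require special flows.

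In the other direction, Cygan et al. [3] excluded time $(n!)^{o(1)}$ for unrestricted distance matrices, under the exponential time hypothesis. In Section 7 the distance matrix is that of a square grid, and only the flows may be chosen.

## 3. An Equivalent Shortest-Path Problem

The axes will be swept in an interleaved order. Each plant carries only enough information to keep the sweeps consistent.

For each axis, list the locations by nondecreasing coordinate, breaking ties arbitrarily. Divide the list into consecutive blocks, called *zones*. Except in Theorem 4, each axis has a single zone.

Each location has $d+1$ *events*: a *pass* for each axis, and a *fill*. A *schedule* is an ordering of all $T=(d+1)n$ events such that, within each zone of axis $k$, the passes for axis $k$ occur in list order.

At any moment, the *tag* of a location $z$ consists of three items:

1. its $d$ zones;
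2. whether it has been filled;
3. a *record*, which is a set of pairs $(k,z_k)$. Before the fill, the record contains the pairs for the axes already passed at $z$. After the fill, it contains the pairs for the axes not yet passed.

A tag therefore always shows which passes have occurred.

A *state* at time $t$ gives a tag to each plant, in such a way that each tag is carried by as many plants as locations after $t$ events. Form a network with the states at times $0,1,\ldots,T$ as nodes. Suppose the next event changes the tag of $z$ from $\tau$ to $\tau'$. An arc is obtained by choosing any plant with tag $\tau$ and changing its tag to $\tau'$. At most $n$ arcs leave a node.

Arc lengths are zero, with two exceptions.

(i) If plant $u$ is chosen at the fill of $z$, the length is $\ell_{uz}$.

(ii) Let $z(g)$ be the last location below the gap $g$ in the list for its axis $k$. An arc for the $k$th pass of $z(g)$ has length $c_g(S)$, where $S$ is read from the new state. It consists of the plants whose tags show an earlier zone of axis $k$ than that of $z(g)$, or show the same zone with axis $k$ passed.

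*Theorem 1:* For every schedule, the minimum of (3) is the length of a shortest path from time $0$ to time $T$. Such a path determines an optimal assignment.

*Proof:* Given $\pi$, let each plant $u$ carry the tag of $\pi(u)$ throughout. This is a path whose length is the cost of $\pi$.

Conversely, take any path. Every plant begins unfilled with no axis passed, and ends filled with all axes passed. Each time it is chosen, exactly one of these $d+1$ conditions changes, and none changes back. Thus each plant is chosen at exactly one fill and at exactly one pass for each axis. Put $\pi(u)=z$ if $u$ is chosen at the fill of $z$. Then $\pi$ is an assignment, and the lengths (i) add up to its linear cost.

Let $\pi(u)=z$, and let $u$ be chosen at the $k$th pass of $z'$. The zones in a plant's tag never change, so $z$ and $z'$ have the same zones. Whichever of the two events comes first writes a $k$th coordinate in the record of $u$. That coordinate stays until the second event, at which the tag of $u$ must agree with the tag of the location concerned. Hence $z'_k=z_k$.

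Now $u$ belongs to the set $S$ in (ii) exactly when $z'$ is no later than $z(g)$ in the list. This says that $z'$, and therefore $z$, is below $g$. So $S=S_g(\pi)$, and the length of the path is the cost of $\pi$. Q.E.D.

The network can be generated and searched one layer at a time. It also yields a linear program for (3), with one variable for each arc and no integer restrictions. What remains is to choose schedules with few states.

*Lemma 1:* Suppose the distinct tags present at time $t$ are given positive weights $q(\tau)$ of sum at most 1. If $\tau(z)$ is the tag of $z$, the number of states at that time is at most $\prod_z 1/q(\tau(z))$.

*Proof:* To every map from plants to these tags, attach the product of the weights used. These products sum to at most 1, and every state has the product $\prod_z q(\tau(z))$. Q.E.D.

## 4. Method of Solution for Plane Grids

*Theorem 2:* On a grid with $a$ rows and $b$ columns, $a\le b$, the cut problem can be solved in $a^{n/2}2^{O(n)}$ steps, using $a^{n/4}2^{O(n)}$ words of storage. These quantities are at most $(n!)^{1/4}2^{O(n)}$ and $(n!)^{1/8}2^{O(n)}$.

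*Proof:* Call the first $\lceil a/2\rceil$ rows and the first $\lceil b/2\rceil$ columns *early*, and the others *late*. The schedule has four stages. It passes the early columns, the early rows, the late columns, and the late rows.¹ Each location is filled immediately after its column pass.

Call a location *open* if it has had exactly one pass. At any time at most one location is between its column pass and its fill; call its tag *exceptional*. Every other record consists of the row coordinate if the location is open, and is empty otherwise.

Let $Q$ be the set of locations in early columns and late rows. The open locations outside $Q$ are counted as follows.

- In stage 1 they lie in early columns and early rows.
- In stage 2 they lie in early rows. A row not yet passed is open in its early columns, and a row already passed is open in its late columns.
- In stage 3 they lie in late columns. A column not yet passed is open in its early rows, and a column already passed is open in its late rows.
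- In stage 4 they lie in late columns and late rows.

Allowing for the one row or column in progress, there are at most

$$\lceil a/2\rceil\lceil b/2\rceil+b\le n/4+2b$$

of them. Also $|Q|\le n/4+b$.

Partition the problem by designating the plants that are to occupy $Q$, together with the row of each. There are at most $2^na^{n/4+b}$ subproblems. In a subproblem, an event at a location of $Q$ may choose only a plant designated for that row. Any other event may choose only an undesignated plant. The path constructed from an optimal assignment in Theorem 1 survives in one of the subproblems.

In a reachable state of a subproblem, each designated plant has at most four possible tags. The undesignated plants carry the tags of the locations outside $Q$. Apply Lemma 1 to these plants and locations. Give weight $1/5$ to the exceptional tag and to each of the two tags with empty record. Give weight $1/(5a)$ to each of the $2a$ tags that record only a row. It follows that a layer has at most $4^n5^na^{n/4+2b}$ reachable states.

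The subproblems are solved one after another. Since $a^b\le2^n$, the first two bounds follow. The last two follow from $a\le\sqrt n$ and $n^n\le e^n n!$. Q.E.D.

*Example:* On a $6\times6$ grid, at the end of stage 2, nine locations have had both passes and nine have had none. The other eighteen fall into six classes of three, according to their rows. The undivided network then has

$$\frac{36!}{(9!)^2(3!)^6}\approx 6\times10^{25}$$

states, against $36!\approx3.7\times10^{41}$ assignments. The theorem is a worst-case guarantee, and is not proposed as a substitute for branching at this size.

> ¹ Orderings of rows and columns that keep about half of the cells open are familiar from the study of treewidth; compare Lucena [12] on products of two complete graphs.

## 5. Other Sets of Locations

Let $J$ be binomial with $d$ trials and success probability $\lambda$, and put

$$\psi(\lambda)=E\,(J-d/2)_+,\qquad\text{where } x_+=\max(x,0).$$

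The second derivative of $\psi$ is a nonnegative combination of second differences of $(j-d/2)_+$. Thus $\psi$ is convex, and $\psi(0)=0$. By the formula for the mean deviation of the symmetric binomial distribution, (2) is equivalent to

$$\text{(4)}\qquad d\gamma_d=d/2-2\psi(1/2).$$

*Theorem 3:* For fixed $d$, the cut problem on an $a\times\cdots\times a$ grid of dimension $d$ can be solved in $(n!)^{\gamma_d}2^{O(n)}$ steps. On the binary cube, with $d=\log n$, it can be solved in $(n!)^{1/2}2^{O(n)}$ steps.

*Proof:* Number the coordinate values $1,\ldots,a$. In round $x$, take each axis $k$ in turn and pass the locations with $z_k=x$. Fill each location immediately after its $\lceil d/2\rceil$th pass. A location with $j$ passes then has a record of size $\min(j,d-j)$. The only exception is a location about to be filled, whose record may be larger by 1.

After $\lambda a$ complete rounds, the number of passes at a uniformly random location is distributed as $J$. The total size of the records is therefore

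$$n\bigl[d/2-\psi(\lambda)-\psi(1-\lambda)\bigr]\le nd\gamma_d,$$

by convexity and (4). A round has $dn/a$ passes, so the total never exceeds $nd\gamma_d+dn/a+1$.

Give a tag with a record of size $j$ the weight $2^{-d-1}a^{-j}$. Since $a^d=n$ and $a^{1/a}\le2$, Lemma 1 bounds each layer by

$$2^{(d+1)n}\,a^{\,nd\gamma_d+dn/a+1}=n^{\gamma_dn}\,2^{O(n)}.$$

For the binary cube, pass the first $\lceil d/2\rceil$ axes one after another, fill all locations, and then pass the remaining axes one after another. No record has size above $(d+1)/2$. At any time the tags are of at most two forms, where the form specifies the fill condition and the axes recorded. The weight $2^{-1-j}$ for a record of size $j$ gives at most $2^n2^{n(d+1)/2}=n^{n/2}2^{O(n)}$ states. Q.E.D.

For irregular sets of locations, the sweep is balanced by taking zones out of order.

*Theorem 4:* For fixed $d\ge2$, the cut problem on any $n$ points can be solved in $(n!)^{1-2^{1-d}}(\log n)^{O(n)}$ steps.

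*Proof:* Let $L=\lceil\log n\rceil$ and $K=4dL^3$, and assume $n$ so large that $K\le n$. Divide each axis into $K$ zones of at most $2n/K$ locations. Give each of the $dK$ zones an independent, uniformly random round in $\{1,\ldots,L\}$. Pass the zones in order of their rounds, and fill each location immediately after its first pass.

Call a location open if it has had some but not all of its passes. Let $X_r$ be the number of locations whose $d$ rounds are neither all less than $r$ nor all greater than $r$. At most $X_r$ locations are open at any moment of round $r$. By convexity,

$$\frac{EX_r}{n}=1-\Bigl(\frac{r-1}{L}\Bigr)^d-\Bigl(\frac{L-r}{L}\Bigr)^d\le1-2\Bigl(\frac{L-1}{2L}\Bigr)^d\le 1-2^{1-d}+\frac dL .$$

Two locations with no common zone contribute independently to $X_r$. Its variance is therefore at most $2dn^2/K$. By Chebyshev's inequality, $X_r$ exceeds its mean by more than $n/L$ with probability at most $1/(2L)$. Hence some choice of rounds has

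$$X_r\le(1-2^{1-d})n+(d+1)n/L\qquad(r=1,\ldots,L).$$

Such a choice is found by trying all $L^{dK}=2^{o(n)}$ possibilities.

Locations that are not open have at most $2K^d$ possible tags; give each the weight $1/(4K^d)$. Give every other tag present the weight $1/(2n)$. A layer in round $r$ has at most $(4K^d)^n(2n)^{X_r}$ states, and the bound follows. Q.E.D.

## 6. A Bound for Dynamic Programming

It may be asked whether a different recursion would give a smaller exponent. Following Jerrum and Snir [8], a pure dynamic program is represented by a $(\min,+)$ *circuit*. This is a fixed sequence of operations, each forming the sum or the minimum of two operands. An operand is an input, the constant zero, or an earlier result.

Consider the multicommodity problem with one commodity for each gap. Commodity $g$ has flows $t^g_{uv}$, indexed by unordered pairs, and pays only for crossing $g$. There is also a linear charge $\ell^g_u$ for placing $u$ below $g$. The objective is $\sum_g c_g(S_g(\pi))$, with

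$$\text{(5)}\qquad c_g(S)=\sum_{u\in S,\;v\notin S}t^g_{uv}+\sum_{u\in S}\ell^g_u .$$

The shortest-path computations of Theorem 3 are $(\min,+)$ circuits in these inputs.

*Theorem 5:* Suppose a $(\min,+)$ circuit computes the optimum of this problem for all nonnegative inputs. On an $a\times\cdots\times a$ grid of fixed dimension $d$, it has at least $(n!)^{\gamma_d}(\log n)^{-O(n)}$ operations. On the binary cube it has at least $(n!)^{1/2}(\log n)^{-O(n)}$.

Call a nonempty set $R$ of assignments a *mixing family* if some of the gaps can be colored 1, 2, 3 so that:

(a) no color is used on more than half of all the gaps;

(b) $S_g$ is constant on $R$ for each uncolored $g$;

(c) for any $\pi_1,\pi_2,\pi_3\in R$, there is $\pi\in R$ with $S_g(\pi)=S_g(\pi_c)$ whenever $g$ has color $c$.

The theorem follows at once from the next two lemmas, since there are $n!$ assignments to be covered. The first adapts the decomposition method of [8].

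*Lemma 2:* If the circuit has $s$ operations, the assignments are covered by at most $2s$ mixing families.

*Proof:* Let $e_g(S)$ be the 0-1 coefficient vector of (5). Let $e(\pi)$ be the vector whose part at each $g$ is $e_g(S_g(\pi))$. Distinct assignments have distinct vectors, and all have the same coordinate sum $N$.

A *derivation* is a tree obtained by expanding the output of the circuit, keeping both operands of each sum and one operand of each minimum. Its *term* is the vector that counts the occurrences of each input among the leaves. The *degree* of a term is its coordinate sum. The circuit computes the minimum of the linear forms given by its terms.

Take a term $\mu$. Set the inputs in its support to 0 and the others to 1. The optimum is then 0, so $\mu\ge e(\pi)$ for some $\pi$. Thus every term has degree at least $N$, and each term of degree $N$ is some $e(\pi)$. Next take any $\pi$, and set the inputs in the support of $e(\pi)$ to 1 and the others to $N+1$. A term attaining the optimum $N$ must equal $e(\pi)$. So the terms of degree $N$ are exactly the vectors $e(\pi)$.

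Consider all occurrences of a node $v$ of the circuit in derivations of degree $N$. Let $\mathrm{In}(v)$ be the set of terms of the subtrees at these occurrences. Let $\mathrm{Out}(v)$ be the set of contributions of the remaining leaves. Exchanging the subtrees of two such occurrences gives two derivations of total degree $2N$, hence each of degree $N$. Therefore all members of $\mathrm{In}(v)$ have the same degree, and every vector in $\mathrm{In}(v)+\mathrm{Out}(v)$ is some $e(\pi)$.

Say that a set of vectors *varies* at $g$ if their parts at $g$ are not all equal. If a sum of sets consists of vectors $e(\pi)$, at most one summand varies at any $g$. For otherwise there would be sets of plants with

$$e_g(S_1)+e_g(S_2)=e_g(S_3)+e_g(S_4),\qquad S_1\ne S_3,\ S_1\ne S_4 .$$

The linear coordinates show that the pairs $\{S_1,S_2\}$ and $\{S_3,S_4\}$ have the same intersection and the same symmetric difference. The flow coordinates show that they divide this difference into the same two parts. The pairs are then equal, a contradiction.

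The set $\mathrm{In}$ varies at every gap for the output, and at none for a leaf. So a derivation of $e(\pi)$ contains a node $v$ at which $\mathrm{In}(v)$ varies at more than half the gaps, while this fails for its children in the derivation. Then $\mathrm{Out}(v)$ varies at fewer than half the gaps. The vector $e(\pi)$ lies in

$$\mathrm{In}(v_1)+\mathrm{In}(v_2)+\mathrm{Out}(v),$$

where $v_1,v_2$ are the children. For a minimum, the second summand is replaced by $\{0\}$. Every member of this sum is a term of degree $N$.

Color each gap by the summand that varies there, if any. The corresponding assignments form a mixing family. Each operation gives rise to at most two such families. Q.E.D.

*Lemma 3:* A mixing family has at most $n^{(1-\gamma_d)n}(\log n)^{O(n)}$ members on an equal-sided grid of fixed dimension $d$. On the binary cube it has at most $n^{n/2}(\log n)^{O(n)}$.

*Proof:* Number the coordinate values $1,\ldots,a$, and put $h=\lceil\log n\rceil$ and $m=3h^2$.

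For a plant $u$ and an axis $k$, let $x^-$ and $x^+$ be the extreme values of $\pi(u)_k$ over the family $R$. By (b), every gap between them is colored. All these gaps have the same color. Indeed, if $g<g'$ had different colors, (c) would give an assignment with $u$ below $g$ and above $g'$.

Give this color to the pair $(u,k)$, using color 1 if $x^-=x^+$. In the assignment supplied by (c), a coordinate of color $c$ has the same value as in $\pi_c$.

Next choose a set $\Sigma$ of at most $2n/h$ locations with the following property. Whenever the axes are split into two classes, and $A$ and $B$ are sets of $m$ partial coordinate vectors on the respective classes, the product $A\times B$ meets $\Sigma$.

To see that $\Sigma$ exists, include each location independently with probability $1/h$. There are at most $2^dn^{2m}\le 2^{(2m+1)h}$ products. Each is missed with probability at most $e^{-m^2/h}\le e^{-(2m+1)h}$. So the property fails with probability less than $1/2$. By Markov's inequality, the size bound also fails with probability less than $1/2$.

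Divide $R$ according to the plant occupying each location of $\Sigma$. There are at most $n^{2n/h}\le4^n$ subfamilies, and each still satisfies (c). Within a subfamily, the possible locations of $u$ form a product $A_1\times A_2\times A_3$, where $A_c$ is the set of values of its coordinates of color $c$. This product either is a single location or avoids $\Sigma$. Hence at most one factor has $m$ or more members, and

$$\text{(6)}\qquad u\text{ has at most } m^2\max_c|A_c|\text{ possible locations.}$$

On the binary cube, (a) gives $|A_c|\le2^{d/2}=\sqrt n$, and the result follows.

For fixed $d$, call $(u,k)$ *long* if $x^+-x^-\ge h$. Let $j_c(u)$ be the number of long pairs $(u,k)$ of color $c$. Then $|A_c|\le h^da^{j_c(u)}$.

Let $\lambda_{kc}$ be the fraction of the gaps of axis $k$ that have color $c$, and let $\lambda_c$ be its average over $k$. Thus $\lambda_c\le1/2$ and $\sum_c\lambda_c\le1$. Let $Y_{kc}$ be the set of coordinate values spanned by runs of at least $h$ consecutive gaps of color $c$ on axis $k$. A run of $r$ gaps spans $r+1$ values, so

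$$|Y_{kc}|/a\le\lambda_{kc}+1/h .$$

Fix any $\pi\in R$. Then $j_c(u)$ is at most the number of axes $k$ with $\pi(u)_k\in Y_{kc}$. For a uniformly random plant, this number is a sum of $d$ independent 0-1 variables. Reducing their success probabilities to at most $\lambda_{kc}$ lowers the expected sum by at most $d/h$.

Hoeffding [5, Theorem 3] proved that among sums of $d$ independent 0-1 variables with a given mean, the binomial maximizes the expectation of every convex function. Consequently

$$\frac1n\sum_u\bigl(j_c(u)-d/2\bigr)_+\le\psi(\lambda_c)+\frac dh\le2\lambda_c\,\psi(1/2)+\frac dh .$$

The last inequality uses convexity, $\psi(0)=0$ and $\lambda_c\le 1/2$. Since $\max_cj_c\le d/2+\sum_c(j_c-d/2)_+$, equation (4) gives

$$\sum_u\max_cj_c(u)\le nd(1-\gamma_d)+3dn/h .$$

Multiplying the bounds (6) over all plants, and summing over subfamilies,

$$|R|\le4^n\,(m^2h^d)^n\,n^{(1-\gamma_d)n}\,8^n .\qquad\text{Q.E.D.}$$

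## 7. A Bound for Arbitrary Methods

The *exponential time hypothesis* asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$.

Consider formulas in which each clause has at most three literals, on distinct variables, and each variable appears in at most three clauses. Let $M$ be the number of occurrences of variables. By the sparsification lemma [7] and the usual replacement of a variable by a cycle of copies [15], the hypothesis excludes time $O(2^{\delta'M})$ for these formulas, for some $\delta'>0$.

*Theorem 6:* Under the exponential time hypothesis, there is $\eta>0$ such that (1) cannot be solved in time $O((n!)^{\eta})$. This holds for a square grid with unit spacing, no linear costs, and symmetric nonnegative integer flows bounded by a polynomial in $n$.

*Proof:* A formula will be converted to $2^{o(M)}$ problems, each with $n\log n=O(M)$.² Let $p\ge13$ be the least prime for which

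$$s=p^3,\qquad r=\lfloor\log_7p\rfloor$$

satisfy $s^2r\ge100M$. By Bertrand's postulate, $s^2\log p=\Theta(M)$.

*Distribution of the formula.* Take an $s\times s$ array of *cells* $(i,j)$. Write $i_0,i_1,i_2$ for the base-$p$ digits of $i-1$, and similarly for $j$.

Assign each variable to a row. Variables that share a clause must receive different digits $i_0$, and no row may receive more than $\lceil 2M/s\rceil$ variables. This can be done one variable at a time, because at most $6s/p+s/2<s$ rows are forbidden.

Next assign each clause to a column. An occurrence is placed in the cell given by the row of its variable and the column of its clause. Clauses that share a variable must receive different digits $j_0$, and no cell may hold more than $r$ occurrences. A clause adds one occurrence to each of at most three distinct rows. The number of forbidden columns is at most

$$6s/p+9\lceil2M/s\rceil/r\le 6s/13+0.18s+9<s,$$

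so this too can be done one clause at a time.

A *label* of a cell chooses, for each occurrence there, a satisfying assignment of its clause. There are at most $7^r\le p$ such choices. Name them by $1,\ldots,p$, with repetitions if necessary.

Two cells are *linked* if they hold occurrences of the same variable or of the same clause. Their labels *clash* if they disagree on the value of that variable or on the assignment of that clause. The formula is satisfiable exactly when the cells can be labeled without a clash. Linked cells lie either in one row with different $j_0$, or in one column with different $i_0$.

*Replacement of labels by tokens.* Divide the cells into *groups* according to the five quantities

$$i_0,\qquad j_0,\qquad (i_2-j_0i_1)\bmod p,\qquad (j_2-i_0j_1)\bmod p,\qquad e=i_1-j_1 .$$

There are at most $2p^5$ groups. Each has the form

$$\text{(7)}\qquad\{(i,j)\in I\times I':\ i_1-j_1=e\}.$$

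Here $I$ consists of rows with a fixed $i_0$ whose digits $(i_1,i_2)$ lie on a line of slope $j_0$ modulo $p$. The set $I'$ of columns is described in the same way.

Distinct cells of a group have distinct rows and distinct columns. If two cells are linked in a row, their groups have lines of different slopes, and so have no other row in common. The same holds for columns.

Guess the multiset of labels to be used in each group $\Gamma$. The number of guesses is at most

$$\prod_\Gamma2^{|\Gamma|+p}\le8^{s^2}=2^{o(M)} .$$

For a given guess, create one *token* for each member of each multiset. A *placement* puts the tokens of each group on the cells of that group, one to a cell.

Two tokens form a *row conflict* if their groups have cells linked in a row, and the tokens' labels would clash in those cells. Column conflicts are defined likewise. The tokens of a row conflict lie in a common row exactly when they occupy those two cells. Thus the formula is satisfiable exactly when, for some guess, a placement puts no row conflict in a common row and no column conflict in a common column.

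*Construction of the flows.* Let $m=2s+1$, and take the locations $(x,y)\in\{0,\ldots,m\}^2$. Cell $(i,j)$ corresponds to the four locations $(2j-\alpha,\,2i-\beta)$, with $\alpha,\beta\in\{0,1\}$.

Each token $u$ gives four plants $u_{\alpha\beta}$. There are also four corner plants $A,B,C,D$, and side plants $W_k,E_k,S_k,N_k$ for $1\le k<m$. The total is $n=(m+1)^2$.

Write $[v,w]$ for the distance between plants $v$ and $w$. Seven objectives will be minimized in order of priority. Each is an integer combination of distances, with coefficients bounded by a polynomial in $n$. Each is described below up to an additive constant, on the assignments that minimize its predecessors.

1. $F_1=-[A,C]-[B,D]$. This puts both pairs at opposite corners. After a symmetry of the square, $A=(0,0)$, $B=(m,0)$ and $D=(0,m)$. For any plant $w$,
$$[w,A]-[w,B]=2x(w)-m,\qquad [w,A]-[w,D]=2y(w)-m .$$

2. $F_2=2\sum_k\bigl(x(W_k)-x(E_k)+y(S_k)-y(N_k)\bigr)$. This fills the four sides with the respective side plants, leaving exactly the interior for the token plants.

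3. $F_3=-2\sum_kk\bigl(y(W_k)+x(S_k)\bigr)$. By the rearrangement inequality, this forces $W_k=(0,k)$ and $S_k=(k,0)$. Put $W_0=A$ and $W_m=D$. Then $[w,W_{k-1}]-[w,W_k]$ is $1$ if $y(w)\ge k$ and is $-1$ otherwise. Hence twice any integer function of $y(w)$ is now available, and similarly for $x(w)$.

4. $F_4$ is twice the number of failures of the conditions
$$y(u_{\alpha\beta})\in\{2i-\beta:i\in I\},\qquad x(u_{\alpha\beta})\in\{2j-\alpha:j\in I'\},$$
where $I,I'$ belong to the group of $u$. Its minimum is zero.

5. $F_5=\sum-2e\,(i_1-j_1)$. The sum is over token plants, $(i,j)$ is the cell containing the plant, and $e$ belongs to its group. Each summand is a function of $y$ plus a function of $x$. Since the token plants fill the interior, $\sum(i_1-j_1)^2$ is constant. So $F_5$ differs by a constant from $\sum(i_1-j_1-e)^2$. By (7), its minimum puts each plant in a cell of its own group.

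6. $F_6=\sum_u\bigl([u_{00},u_{01}]+[u_{00},u_{10}]+[u_{10},u_{11}]\bigr)$. Each of these distances is 1 if the two plants are in the same cell. Otherwise it is larger, since the cells of a group differ in both row and column. The minimizers therefore correspond exactly to placements.

7. For each row conflict $\{u,v\}$, the objective $F_7$ contains
$$[u_{00},v_{01}]+[u_{01},v_{00}]-[u_{00},v_{00}]-[u_{01},v_{01}] .$$
The horizontal distances cancel. If $\Delta=y(u_{00})-y(v_{00})$, what remains is $|\Delta+1|+|\Delta-1|-2|\Delta|$. This equals 2 when the tokens share a row, and 0 otherwise. For each column conflict, $F_7$ contains the same expression with $10$ in place of $01$.

Take an integer $H\ge2$, polynomial in $n$, with $|F_k|\le H/4$ on all assignments. Minimizing

$$F=\sum_{k=1}^7H^{7-k}F_k$$

minimizes the seven objectives in the required order. The contribution of the first six is the same for all placements, and can be computed from any one of them. The minimum of $F$ therefore shows whether some placement has $F_7=0$.

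The coefficients of $F$ are the flows. Adding one constant to all flows makes them nonnegative and changes all costs equally.

An algorithm with time $O((n!)^\eta)$ would thus decide the formula in time $2^{O(\eta M)+o(M)}$. For small $\eta$ this contradicts the hypothesis. Q.E.D.

> ² Packing many Boolean variables into one label, and guessing how often each label is used, are ideas taken from Cygan et al. [3].

## 8. Wires with Three or More Terminals

In placement problems a wire may join a set $P$ of $N$ plants. Its length is commonly measured by the sum of the side lengths of the smallest box containing them. This gives an $N$-adic assignment problem in the sense of [11].

The length so measured is the total width of the gaps that have members of $P$ on both sides. If wire $P$ has weight $t_P$, the problem is (3) with

$$c_g(S)=w_g\sum_{P:\ \emptyset\ne P\cap S\ne P}t_P .$$

Theorems 2 to 4 apply unchanged, with exponents that do not depend on $N$. Limits on the number of wires crossing each gap can be imposed through the $c_g$. Forbidden locations can be imposed through the linear costs.

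The two lower bounds leave a gap for a single commodity. Theorem 5 concerns circuits for many commodities, and the constant in Theorem 6 is small and unspecified. It is not proved here that $1/4$ is the best exponent for problem (1) on a square grid.

## References

1. ANSTREICHER, K., N. BRIXIUS, J.-P. GOUX AND J. LINDEROTH, "Solving Large Quadratic Assignment Problems on Computational Grids," *Mathematical Programming*, Vol. 91 (2002), pp. 563–588.
2. BÜLTE, L., P. MAYER, L. MÜLLER AND P. MUTZEL, "A Separator-based Algorithm for the Graph Edit Distance Problem," arXiv:2608.04583 (2026).
3. CYGAN, M., F. V. FOMIN, A. GOLOVNEV, A. S. KULIKOV, I. MIHAJLIN, J. PACHOCKI AND A. SOCAŁA, "Tight Lower Bounds on Graph Embedding Problems," *J. ACM*, Vol. 64 (2017), Article 18.
4. GILMORE, P. C., "Optimal and Suboptimal Algorithms for the Quadratic Assignment Problem," *J. Soc. Indust. Appl. Math.*, Vol. 10 (1962), pp. 305–313.
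5. HOEFFDING, W., "On the Distribution of the Number of Successes in Independent Trials," *Ann. Math. Statist.*, Vol. 27 (1956), pp. 713–721.
6. HOU, D., T. P. D. NGUYEN AND K.-C. TOH, "QUADS: An SDP-Based Branch-and-Bound Solver for the Quadratic Assignment Problem," arXiv:2611.37131 (2026).
7. IMPAGLIAZZO, R., R. PATURI AND F. ZANE, "Which Problems Have Strongly Exponential Complexity?" *J. Comput. System Sci.*, Vol. 63 (2001), pp. 512–530.
8. JERRUM, M., AND M. SNIR, "Some Exact Complexity Results for Straight-Line Computations over Semirings," *J. ACM*, Vol. 29 (1982), pp. 874–897.
9. KARP, R. M., AND M. HELD, "Finite-State Processes and Dynamic Programming," *SIAM J. Appl. Math.*, Vol. 15 (1967), pp. 693–718.
10. KOOPMANS, T. C., AND M. J. BECKMANN, "Assignment Problems and the Location of Economic Activities," *Econometrica*, Vol. 25 (1957), pp. 53–76.
11. LAWLER, E. L., "The Quadratic Assignment Problem," *Management Science*, Vol. 9 (1963), pp. 586–599.
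12. LUCENA, B., "Achievable Sets, Brambles, and Sparse Treewidth Obstructions," *Discrete Appl. Math.*, Vol. 155 (2007), pp. 1055–1065.
13. NUGENT, C. E., T. E. VOLLMANN AND J. RUML, "An Experimental Comparison of Techniques for the Assignment of Facilities to Locations," *Operations Research*, Vol. 16 (1968), pp. 150–173.
14. STEINBERG, L., "The Backboard Wiring Problem: A Placement Algorithm," *SIAM Review*, Vol. 3 (1961), pp. 37–50.
15. TOVEY, C. A., "A Simplified NP-Complete Satisfiability Problem," *Discrete Appl. Math.*, Vol. 8 (1984), pp. 85–89.
16. WILLIAMS, R., "A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications," *Theoret. Comput. Sci.*, Vol. 348 (2005), pp. 357–365.
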